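# Traffic equilibrium sensitivities can imitate any smooth gradient up to scale, with application to local optimization in network design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous network design in acyclic networks with one origin–destination (OD) pair, a fixed demand, linear investment costs, and link travel costs of BPR type with any fixed integer power. We prove that the sensitivities of the design objective are universal. Given a continuously differentiable function of $d$ capacity expansions and a tolerance, there is a network with $d$ expandable links in which every subgradient of the objective, divided by one positive constant, is within the tolerance of the given gradient. For fixed $d$, and efficiently computable functions with Lipschitz gradients, the network is constructed in polynomial time.

The construction limits what sensitivity-based design methods can guarantee. With only two expandable links, it is NP-hard to find a design closer than a quarter of the design range to some local optimum, and CLS-hard to find an $\varepsilon$-stationary design when $\varepsilon$ is given in binary. With one expandable link, global optimization is NP-hard. These three results use exponentially small variations of the objective. With many expandable links, it is NP-hard to distinguish a unique stationary design from a design at which continuous descent saves a fixed fraction of the total cost.

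Series-parallel networks behave differently. Within our model they are exactly the networks in which every interior local optimum is a point of differentiability for all data. In them, coordinate sensitivities detect every first-order improvement, and gradient projection has only stationary accumulation points.

## Introduction and contributions

A main purpose of the sensitivity analysis of traffic equilibria is to guide network design. Josefsson and Patriksson (2007) compute a directional derivative by solving one affine equilibrium problem, and they use the derivatives along the coordinate axes in a descent heuristic. They caution that local optima may be non-differentiable, and they propose subgradient and bundle methods, based on Patriksson (2004), as the way to a reliable algorithm. Such methods remain under development; see, for example, Li et al. (2026) and Masiha et al. (2026).

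Global optimization of a design is known to be hard when many links can be expanded. The hope behind sensitivity-based methods is more modest: that the structure of a traffic equilibrium makes a *local* optimum, or at least a stationary design, accessible. We show that this hope fails in the worst case, even for a single OD pair. We also identify the networks in which non-differentiability is harmless.

The main step is Theorem 2. It converts any circuit of linear operations and minima into a traffic network whose design objective follows the circuit in both values and derivatives. The travel costs have the usual BPR (Bureau of Public Roads) form, all routes are available, and each input of the circuit corresponds to the capacity of one link. Theorem 4 deduces that, up to a positive factor, the sensitivities can approximate any continuous gradient field.

Theorem 5 gives the consequences for one and two expandable links. In particular, it is NP-hard to decide whether some combination of two capacity changes is a descent direction. The positive factor is exponentially small in these results. Theorem 6 removes this feature when the number of expandable links may grow.

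Theorem 7 is positive. In a series-parallel network the objective is a minimum of finitely many smooth functions. Every other network in our model admits a non-differentiable interior local optimum.

The proofs use ideas from resistive circuits and from the complexity theory of gradient descent. Section 8 describes these debts and the closest earlier results.

## 1 The traffic and design model

An integer $p\ge1$ is fixed throughout. The value $p=1$ gives affine costs, and $p=4$ gives the standard BPR functions.

**Assumption 1** (properties of the design model).

(a) The network $\mathcal G=(\mathcal N,\mathcal L)$ is directed and acyclic. It has one OD pair, with demand $D>0$, and every link lies on a route.

(b) The links $1,\dots,d$ are *design links*, with capacity expansions $\rho\in P:=[0,1]^d$. For the other links, $\rho_l=0$. The travel costs are
$$t_l(\rho,v_l)=a_l+b_l\Big(\frac{v_l}{1+\rho_l}\Big)^p,\qquad a_l,b_l>0.$$

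(c) The investment cost is $\chi^{\rm T}\rho$, with all $\chi_i>0$. □

In statements about complexity, the data are rational and written in binary.

The equilibrium link flow $v(\rho)$ is unique (Beckmann et al., 1956). A non-negative flow of value $D$ is the equilibrium if there are node potentials $\pi$ such that
$$\pi_j-\pi_i\le t_l(\rho,v_l),\quad\text{with equality if }v_l>0,\qquad l=(i,j)\in\mathcal L.\tag{1}$$
The total travel time is then $D$ times the potential difference between destination and origin. The design problem is to
$$\underset{\rho\in P}{\text{minimize}}\ \ \Upsilon(\rho):=\sum_{l\in\mathcal L}t_l(\rho,v_l(\rho))\,v_l(\rho)+\chi^{\rm T}\rho.\tag{2}$$
The same formula defines $\Upsilon$ on $(-1,\infty)^d$.

We write $\partial\Upsilon$ for the Clarke subdifferential, and use it only where we prove $\Upsilon$ to be locally Lipschitz continuous. It is the convex hull of the limits of nearby gradients, and any null set may be ignored in forming it (Clarke, 1983, Theorem 2.5.1).

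A design $\rho$ is *stationary* if $0\in\partial\Upsilon(\rho)+N_P(\rho)$, where $N_P$ is the normal cone. Local optima are stationary. The design is *$\varepsilon$-stationary* if some convex combination of subgradients, taken at designs in $P$ within distance $\varepsilon$ of $\rho$, lies within distance $\varepsilon$ of $-N_P(\rho)$. This is the kind of criterion on which bundle and gradient sampling methods stop. Distances are in the maximum norm unless another norm is shown.

## 2 The basis for our analysis

We use the coordinates
$$x_i=x_i(\rho):=(1+\rho_i)^{-p}-\kappa,\qquad \kappa:=(2/3)^p.$$
The centre $\rho^\circ:=(\frac12,\dots,\frac12)$ corresponds to $x=0$. The set $P$ corresponds to a box $Q$ inside the open box $X:=(3^{-p}-\kappa,1)^d$. This change of variables is a diffeomorphism, so it preserves local optimality and stationarity. We have $|dx_i/d\rho_i|\le p$ on $P$ and $|d\rho_i/dx_i|\le3^{p+1}$ on $X$.

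A *circuit* consists of gates $1,\dots,N$ with values $z_j$. The first $d$ gates are inputs, $z_j=x_j$. Every other gate has a non-empty set $I_j\subseteq\{1,\dots,j-1\}$ of $n_j$ predecessors, rational weights $w_{jk}$, and the argument
$$u_j=\sum_{k\in I_j}w_{jk}z_k.$$
It is either *linear*, $z_j=u_j$, or *clipping*, $z_j=\min\{0,u_j\}$. The last gate is linear and has all other gates as predecessors, possibly with zero weights. The output $F(x):=z_N$ is positively homogeneous.

The pairs $(k,j)$ with $k\in I_j$ are called *wires*. Inputs have level $\ell_j=1$, and other gates have level $\ell_j=1+\max_{k\in I_j}\ell_k$. We put $L:=\ell_N$. An integer $W\ge2$ bounds all $|w_{jk}|$ and the number of wires at each gate other than $N$.

A *selection* $S$ replaces each clipping gate by one of the rules $z_j=u_j$ and $z_j=0$. The resulting output $F_S$ is linear in $x$. The selection is *$\tau$-admissible at $x$* if it uses the first rule wherever $u_j(x)<-\tau$ and the second wherever $u_j(x)>\tau$. Here $u_j(x)$ is computed by the original circuit.

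Minima, maxima and absolute values are implemented by
$$\min\{y,y'\}=y'+\min\{0,y-y'\},\qquad \max\{y,y'\}=-\min\{-y,-y'\},\qquad |y|=y-2\min\{0,y\}.$$
A selection thus turns a minimum or maximum into one of its operands, and $|y|$ into $\pm y$. A $\tau$-admissible selection chooses correctly when $|y-y'|>\tau$, respectively when $|y|>\tau$.

## 3 An illustrative example

A clipping gate will be realized by a link that is unused but lies on a least-cost route. The Braess network shows the effect of one such link.

Let links 1 and 2 lead from the origin to nodes A and B, respectively. Let links 3 and 4 lead from A and B to the destination, and let link 5 lead from A to B. Take $D=2$ and
$$t_1=1+\lambda v_1^p,\qquad t_l=\tfrac52+\tfrac12v_l^p\ \ (l=2,3),\qquad t_l=1+v_l^p\ \ (l=4,5).$$
Here $\lambda=\lambda(\rho)$ is smooth, with $\lambda(\frac12)=1$ and $\lambda':=\lambda'(\frac12)<0$. Write the flow as $(1+y,\,1-y,\,1+y-\omega,\,1-y+\omega,\,\omega)$. At $\lambda=1$ we have $y=\omega=0$, and all three routes cost 5.

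For $\lambda>1$, equilibrating the two outer routes gives $y<0$. Then $t_5(0)+t_4>3>t_3$, so link 5 stays unused. The outer routes have equal slopes at $\lambda=1$, so the right derivative of the OD cost with respect to $\lambda$ is $\frac12$.

For $\lambda<1$, consider the equations $t_1+t_5=t_2$ and $t_5+t_4=t_3$. Let $r=1$ if $p=1$, and $r=0$ otherwise. The linearized equations are
$$(\lambda-1)+\tfrac32py+r\omega=0,\qquad r\omega+\tfrac32p(\omega-y)=0.$$
They are non-singular and give $\omega=(1-\lambda)/(2r+\frac32p)>0$. By the Implicit Function Theorem they describe the equilibrium to first order. The OD cost changes by $-\frac12py+p(\omega-y)=\vartheta(\lambda-1)$, where $\vartheta=\frac37$ if $p=1$ and $\vartheta=\frac13$ otherwise.

Now choose $\chi=(\frac12+\vartheta)|\lambda'|$. At $\rho=\frac12$, the left and right slopes of $\Upsilon$ are $-(\frac12-\vartheta)|\lambda'|$ and $+(\frac12-\vartheta)|\lambda'|$. This design is therefore a strict, non-differentiable local optimum.

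## 4 Traffic equilibria that evaluate circuits

**Theorem 2** (simulation of values and derivatives). *Given a circuit with $d$ inputs and a rational $\eta\in(0,1]$, one can compute in polynomial time an instance satisfying Assumption 1, with $2N$ nodes and $d$ design links, and rationals $\Upsilon_0$ and $\delta>0$, such that*
$$\Upsilon(\rho)=\Upsilon_0+\delta\tilde F(x(\rho))\qquad\text{whenever }x(\rho)\in X.$$
*The function $\tilde F$ is Lipschitz continuous on $X$, and the following hold.*

(a) *$|\tilde F(x)-F(x)|\le\eta\|x\|_1$ for all $x\in X$.*

(b) *For almost every $x\in X$ there is an $\eta\|x\|_1$-admissible selection $S$ with*
$$\|\nabla\tilde F(x)-\nabla F_S\|_\infty\le\eta,\qquad |F_S(x)-F(x)|\le\eta\|x\|_1.$$
*If one design variable is fixed at zero, this remains true with gradients and null sets taken in the remaining variables.*

(c) *If $L$, $W$ and $\eta$ are fixed and the weights come from a fixed finite set, then all $a_l$, $b_l$, $\chi_i$ come from a fixed finite set, $D$ is an integer of size $O(N)$, and $\Upsilon_0=O(\delta N)$.*

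**Proof.** *Step 1: the network.* Put $s_j:=(2W^2)^{1-\ell_j}$ and
$$\alpha_{jk}:=n_jw_{jk}s_j/s_k\quad(j<N),\qquad \alpha_{Nk}:=w_{Nk}s_N/s_k.$$
Then $|\alpha_{jk}|\le\frac12$. Let $\gamma>0$ be a small rational, fixed in Step 3, and let $M:=6W\gamma^{-L}$. Put $m_k:=1$ for an input and $m_k:=2n_k$ for any other gate.

The nodes are $\pm1,\dots,\pm N$. The origin is $-N$ and the destination is $N$. There are three kinds of links, each with a reference flow $\bar v$.

- For each wire $(k,j)$ and sign $\sigma=\pm1$, there are a link $(\sigma k,j)$ and its mirror image $(-j,-\sigma k)$. Both have $\bar v=1$, except that $\bar v=1+m_k$ when $j=N$ and $\sigma=1$. Both have the cost
$$M(\ell_j-\sigma\ell_k)+\frac{v^p-\bar v^p}{p\,g\,\bar v^{p-1}},\qquad g=g^\sigma_{jk}:=\gamma^{\ell_j}(1+\sigma\alpha_{jk}).$$
- For each input $j$, there is a design link $(-j,j)$ with $\bar v=1$ and cost $2M-2\kappa+2\big(v/(1+\rho_j)\big)^p$.
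- For each clipping gate $j$, there is a link $(-j,j)$ with $\bar v=0$ and cost $2M\ell_j+2v^p$.

All free-flow times are positive, because $\bar v/(pg)\le(4W+2)\gamma^{-L}<M$. Every link leads to a node with a larger number, so the network is acyclic. Every intermediate node is adjacent to both origin and destination, so every link lies on a route.

A node $k$ with $0<k<N$ receives $m_k$ units of reference flow through its design link or the links of its incoming wires. For each outgoing wire $(k,j)$, it sends flow on $(k,j)$ and receives flow on $(-j,k)$. These two flows cancel, except for the $m_k$ extra units on $(k,N)$. Node $-k$ is symmetric. Hence $\bar v$ is a flow of value
$$D:=\sum_{k<N}(2+m_k),\qquad 3(N-1)\le D\le(2W+2)(N-1).$$
We take this value as the demand.

*Step 2: the equilibrium conditions.* We seek potentials
$$\pi_{\pm j}=\pm(M\ell_j+\varphi_j),\qquad \varphi\in[-2,2]^N,$$
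with equal flows on mirror images. Equality holds in (1) on $(\sigma k,j)$ and its mirror image when their flow is $\bar v+y^\sigma_{jk}$, where
$$y^\sigma_{jk}:=Y(\varphi_j-\sigma\varphi_k),\qquad Y(u):=\bar v\big[(1+pgu/\bar v)^{1/p}-1\big].$$
If $\gamma\le1/(12p)$ and $|u|\le4$, then $|pgu/\bar v|\le\frac12$. This flow is then positive, and
$$Y(0)=0,\qquad 0<Y'(u)\le3\gamma^{\ell_j},\qquad |Y'(u)-g|\le18p\gamma^{2\ell_j}.\tag{3}$$

Define
$$q_j:=\sum_{i:\,j\in I_i}(y^+_{ij}-y^-_{ij}),\qquad R_j:=\sum_{k\in I_j}\sum_{\sigma=\pm1}\big[y^\sigma_{jk}-g^\sigma_{jk}(\varphi_j-\sigma\varphi_k)\big].$$
Thus $q_j$ is the additional net flow that node $j$ sends along the links of its outgoing wires, and $R_j$ is a linearization error.

At an input $j$, conservation requires the design link to carry $1+q_j$. Equality in (1) on that link becomes
$$\varphi_j=x_j+E_j,\qquad E_j:=(x_j+\kappa)\big[(1+q_j)^p-1\big].\tag{4}$$

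For the other gates put $\mu_j:=2n_j\gamma^{\ell_j}$ and $(A\varphi)_j:=n_j^{-1}\sum_k\alpha_{jk}\varphi_k$. The rows of $A$ belonging to inputs are zero. Summing over the two signs gives
$$\sum_{k\in I_j}\sum_\sigma g^\sigma_{jk}(\varphi_j-\sigma\varphi_k)=\mu_j\big(\varphi_j-(A\varphi)_j\big).$$
Let $\omega_j$ be the flow on $(-j,j)$, with $\omega_j=0$ at a linear gate. Conservation at $j$, or the demand constraint if $j=N$, becomes
$$\varphi_j+\omega_j/\mu_j=\psi_j,\qquad \psi_j:=(A\varphi)_j+E_j,\qquad E_j:=(q_j-R_j)/\mu_j.$$

At a clipping gate, (1) also requires $\varphi_j\le\omega_j^p$, with equality if $\omega_j>0$. We take $\omega_j=0$ if $\psi_j\le0$. Otherwise we let $\omega_j>0$ solve $\omega_j^p+\omega_j/\mu_j=\psi_j$. Put $E'_j:=\omega_j^p$ at clipping gates and $E'_j:=0$ elsewhere. All conditions at a non-input gate then hold if
$$\varphi_j=\psi_j\ \text{ (linear gate)},\qquad \varphi_j=\min\{0,\psi_j\}+E'_j\ \text{ (clipping gate)}.\tag{5}$$
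Conservation at the negative nodes follows by symmetry.

*Step 3: solving (4)–(5).* Let $\Delta$ denote the difference between the values at two points $(x,\varphi)$ of $X\times[-2,2]^N$. Let $C$ denote numbers bounded by a polynomial in $W$ that depends only on $p$, and take $\gamma\le1/C$.

Every successor of gate $j$ has level at least $\ell_j+1$. Hence (3) gives
$$|\Delta E_j|\le C\gamma\Big(|\Delta x_j|+|\Delta\varphi_j|+\sum_{i:\,j\in I_i}|\Delta\varphi_i|+\frac1{n_j}\sum_{k\in I_j}|\Delta\varphi_k|\Big).\tag{6}$$
The first term is present only for inputs, and the last only for the other gates.

Since $E$ and $q$ vanish at $\varphi=0$, we may assume that $|E_j|\le1$ and $|q_j|\le\frac12$. The design links then have positive flows, and $|\psi_j|\le2$. At a clipping gate, $\omega_j\le2\mu_j\le1$. Therefore $E'_j$, as a function of $\psi_j$, has Lipschitz constant at most $p\mu_j\le C\gamma$. Also $0\le E_j'\le\max\{0,\psi_j\}$.

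The right-hand sides of (4)–(5) thus map the cube $[-2,2]^N$ continuously into itself. By Brouwer's theorem there is a solution, and by Step 2 it describes the equilibrium.

To estimate its dependence on $x$, use the norm
$$\|\varphi\|:=\sum_{j<N}|\varphi_j|+(N-1)|\varphi_N|.$$
The matrix $|A|$ of absolute values has norm at most $W/2$, and $|A|^L=0$. Summing (6), and using the bound on $E'$, we obtain
$$\|\Delta E\|+\|\Delta E'\|\le C\gamma\big(\|\Delta x\|_1+\|\Delta\varphi\|\big).$$
For two solutions, (4)–(5) give $|\Delta\varphi|\le|A||\Delta\varphi|+|\Delta x|+|\Delta E|+|\Delta E'|$ componentwise. Iterating this inequality gives
$$\|\Delta\varphi\|\le W^L\big(\|\Delta x\|_1+\|\Delta E\|+\|\Delta E'\|\big).$$
With $C$ large enough for all the preceding estimates, choose $\gamma:=\eta/\big(16C(2W)^{5L}\big)$. The last two displays yield
$$\|\Delta E\|+\|\Delta E'\|\le4C\gamma W^L\|\Delta x\|_1.\tag{7}$$
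Hence the solution is unique and Lipschitz continuous in $x$. At $x=0$ it is $\varphi=E=E'=0$.

*Step 4: comparison with the circuit.* Put $\tilde z_j:=\varphi_j/s_j$ for $j<N$, and $\tilde z_N:=(N-1)\varphi_N/s_N$. The total travel time is
$$2D(ML+\varphi_N)=2DML+\delta\tilde z_N,\qquad \delta:=\frac{2Ds_N}{N-1}\ge6s_N.$$
Let $\Lambda:=W^{2L}$, $\eta':=\eta/(2\Lambda)$ and $\chi_i:=s_N\eta'/3^{p+1}$. Add $\chi^{\rm T}(\rho-\rho^\circ)/\delta$ to $\tilde z_N$, and call the result $\tilde F$. The asserted identity holds with $\Upsilon_0:=2DML+\chi^{\rm T}\rho^\circ$.

By (4)–(5) and the choice of $\alpha_{jk}$, the values $\tilde z_j$ obey the rules of the circuit, with errors added to the inputs, to the arguments, and to the outputs of clipping gates. Collect these errors in a vector $e(x)$. By (7) and the choice of $\chi$,
$$e(0)=0,\qquad \|e(x)-e(x')\|_1\le\eta'\|x-x'\|_1.$$

The matrix $(|w_{jk}|)$ has column sums at most $W^2$, and its $L$th power is zero. An error vector $e$ therefore changes each argument and each value by at most $\Lambda\|e\|_1$. This is true for the circuit and for each of its selections. Part (a) follows.

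At almost every $x$, all errors and perturbed values are differentiable. At such a point, let $S$ use the rule $z_j=u_j$ exactly at those clipping gates whose perturbed argument $\tilde u_j$ is negative. By the bound just obtained, $S$ is $\eta\|x\|_1$-admissible.

If $\tilde u_j(x)=0$, then $\min\{0,\tilde u_j\}$ has a maximum at $x$ and is differentiable there, so its gradient is zero. Thus both the perturbed values and their partial derivatives obey the linear rules of $S$, with errors $e(x)$ and $\partial e(x)/\partial x_i$, respectively. Hence
$$|\tilde F(x)-F_S(x)|\le\Lambda\eta'\|x\|_1,\qquad\|\nabla\tilde F(x)-\nabla F_S\|_\infty\le\Lambda\eta'.$$
Together with $|\tilde F(x)-F(x)|\le\Lambda\eta'\|x\|_1$, this proves (b). The same argument applies when one variable is fixed.

All data have polynomial length. Finally, $\gamma$, $M$, $s_N$ and $\chi_i$ depend only on $p$, $L$, $W$ and $\eta$, which gives (c). □

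**Corollary 3** (radial sensitivities). *In Theorem 2, with no variable fixed,*
$$|\xi^{\rm T}x-F(x)|\le2\eta\|x\|_1,\qquad x\in X,\ \xi\in\partial\tilde F(x).$$
*Consequently, for $x\in Q$:*

(a) *If $F(x)>2\eta\|x\|_1$, then $x$ is not stationary.*

(b) *If $F(x)<-2\eta\|x\|_1$, then $\tilde F$ decreases strictly along the segment from $0$ to $x$. If $x$ is also interior to $Q$, it is not stationary.*

**Proof.** Since $F_S$ is linear, Theorem 2(b) gives the inequality for almost every gradient. It passes to limits and convex combinations. In (a), the direction $-x$ is feasible and has a negative product with every subgradient. In (b), the direction $x$ has a negative product with every subgradient at every non-zero point of the segment, by homogeneity. Monotonicity follows from the mean value theorem for Lipschitz functions (Clarke, 1983, Theorem 2.3.7). □

## 5 Universality of the sensitivities

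A uniform approximation of a function need not approximate its derivatives, and may create stationary points. We therefore need a circuit for which *every* admissible selection has nearly the right gradient.

**Theorem 4** (universality). *Fix $d$. Let $f$ be continuously differentiable on $P$, and let $\varepsilon\in(0,1]$. There are an instance satisfying Assumption 1, with $d$ design links, and a number $\delta>0$, such that $\Upsilon$ is Lipschitz continuous near $P$ and*
$$\|\xi/\delta-\nabla f(\rho)\|_\infty\le\varepsilon,\qquad \rho\in P,\ \xi\in\partial\Upsilon(\rho).$$
*Suppose further that $f$ and $\nabla f$ have Lipschitz constant $B\ge1$ and can be evaluated to any number of bits in polynomial time from a given description. Then the instance and $\delta$ can be computed in time polynomial in the length of that description and in $\log(B/\varepsilon)$.*

**Proof.** Rational polynomials are dense in $C^1(P)$, so it suffices to prove the second statement. We may assume that $f(0)=0$. Define $G$ on $Q$ by $G(x(\rho))=f(\rho)$. It has the same properties as $f$, with $B$ replaced by $O(B)$.

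We add one input and fix its design variable at zero. Its value is then $1-\kappa$, so the circuit may use rational constants.

*The grid.* Cover $Q$ by a grid with spacing $h$ and $2^{k+2}$ points on each axis. Let $\zeta$ be the affine coordinates in which the grid points are $a\in\{0,\dots,2^{k+2}-1\}^d$. Let $T_a$ be the tangent plane of $G$ at the grid point $a$, as a function of $x$, with its coefficients rounded in binary to accuracy $h^2$.

By Taylor's formula, for some $B'=O(B)$,
$$|T_a(x)-T_{a'}(x)|\le B'h^2,\qquad\|\nabla T_a-\nabla G(\bar x)\|_\infty\le B'h,\tag{8}$$
whenever $x\in X$ and $\bar x\in Q$ are within $2h$ of the grid points concerned. Put $\nu:=\varepsilon/(2p)$ and choose $k=O(1+\log(B/\varepsilon))$ such that $h\le\nu/(8B')$.

The bits of the coefficients of $T_a$ are computed from those of $a$ in polynomial time. We can therefore construct a circuit of NAND gates of polynomial size that computes them.

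*Two subcircuits.* For $c\in\{0,1,2,3\}^d$, let $J_c(x)$ be the distance, in the coordinates $\zeta$, to the set of grid points with $a\equiv c\pmod 4$. It is the maximum over $i$ of
$$\Big|\cdots\big|\,|\,|\zeta_i-c_i-2^{k+1}+2|-2^k|-2^{k-1}\big|\cdots-2\Big|.$$
Under any selection this subcircuit computes $\pm\zeta_i$ plus a constant, for some $i$.

The second subcircuit, $V_c$, evaluates the tangent plane. Write $[u]:=\max\{0,\min\{1,u\}\}$. Suppose that $J_c(x)\le\frac32$, and let $a=c+4m$ be the nearest grid point of the class. The subcircuit works in three stages.

1. The number $r=\zeta_i-c_i+2$ lies in $[4m_i+\frac12,\,4m_i+\frac72]$. For $j=k-1,\dots,0$, the corresponding bit of $m_i$ is $\beta=[\frac12+4(r-2^{j+2})]$, after which $r$ is replaced by $r-2^{j+2}\beta$.
2. The NAND of two bits is $[5-3\beta-3\beta']$. This yields the bits of the coefficients of $T_a$.
3. Since $|x_i|<1$, the product of a bit $\beta$ and $x_i$ is $\min\{x_i,4\beta-2\}+2-2\beta$. A linear combination of bits and such products is $T_a(x)$.

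In every minimum and maximum in these stages, the operands differ by at least 1. Hence $V_c(x)=T_a(x)$, and every $\tau$-admissible selection with $\tau<1$ turns $V_c$ into the affine function $T_a$.

For arbitrary $x\in X$ the bracketed values still lie in $[0,1]$. So $|V_c|\le B''$ on $X$ for all $c$, where $B''$ is a computable number of polynomial length.

*The whole circuit.* Let
$$F:=\min_c\Big\{V_c+\nu hJ_c+(4B''+4)\max\{0,J_c-1\}\Big\}.$$
Consider $x\in X$ within $h/2$ of $Q$, and a nearest grid point $a^*$. The class of $a^*$ has $J_c\le\frac12$, so its term is at most $T_{a^*}(x)+\nu h/2$.

By (8), the term of a class with $\frac34\le J_c\le\frac32$ exceeds this by at least $\nu h/4-B'h^2\ge\nu h/8$. The term of a class with $J_c>\frac32$ is at least $B''+2$, and exceeds it by at least 1.

Apply Theorem 2 with $\eta:=\nu h/\big(16(d+1)4^d\big)$. The outer minimum consists of fewer than $4^d$ binary minima, so an admissible selection chooses a term within $\nu h/16$ of the least one. Its class has $J_c<\frac34$. The selection therefore turns $V_c$ into some $T_a$, and the last summand into zero. The middle summand has a gradient of norm $\nu$.

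For $\bar x\in Q$ and almost every $x$ near $\bar x$, (8) now gives
$$\|\nabla\tilde F(x)-\nabla G(\bar x)\|_\infty\le\eta+\nu+B'h\le2\nu.$$
The same bound holds for every element of $\partial\tilde F(\bar x)$. Returning to $\rho$ multiplies it by at most $p$. □

## 6 An application to the complexity of network design

### 6.1 One or two design links

The class CLS equals PPAD ∩ PLS and contains, for example, the problem of finding a mixed Nash equilibrium of a congestion game. No polynomial-time algorithm is known for its complete problems.

We use the following result of Fearnley et al. (2023). Let $f$ and $\nabla f$ be given on $[0,1]^2$ by arithmetic circuits that can be evaluated in polynomial time, with the promise that both have a given Lipschitz constant $B$. Given $\varepsilon_0>0$ in binary, it is CLS-hard to find $\rho$ such that $-\nabla f(\rho)$ is within $\varepsilon_0$ of $N_P(\rho)$.

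**Theorem 5** (hardness with few design links). *Let Assumption 1 hold.*

(a) *For $d=2$, it is NP-hard to distinguish the following two cases, even in networks of treewidth bounded by an absolute constant:*

- *$\rho^\circ$ is the only stationary design;*
- *there is a descent direction at $\rho^\circ$, and all local optima lie on the boundary of $P$.*

*In particular, it is NP-hard to find a design at distance less than $\frac14$ from some local optimum.*

(b) *For $d=2$ and $\varepsilon$ given in binary, it is CLS-hard to find an $\varepsilon$-stationary design.*

(c) *For $d=1$, it is NP-hard to decide whether the optimal value in (2) is below a given rational. A network with $O(n)$ links and one design link can have at least $2^n$ local optima.*

**Proof.** (a) We reduce from SUBSET SUM, with positive integers $c_1,\dots,c_n$ and target $K$. Define a circuit by $r=|x_1|+|x_2|$, $y_0=|x_1|$, and
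$$\beta_i=\max\{0,\min\{r,3y_{i-1}-r\}\},\qquad y_i=3\min\{y_{i-1},r-y_{i-1}\},\qquad i=1,\dots,n,$$
$$F=\max\Big\{2\Big|\sum_ic_i\beta_i-Kr\Big|,\ |8y_n-4r|\Big\}-r.\tag{9}$$
Accumulate the sum one term at a time, and apply Theorem 2 with $\eta=3^{-n}/8$. If we delete the four nodes belonging to $r$ and to the output gate, the network becomes a chain of blocks of bounded size. Its treewidth is therefore bounded.

By homogeneity we may analyze (9) with $r=1$. Suppose that $F<1$. Then $y_n\in(\frac14,\frac34)$. Working backwards gives
$$y_i\in(0,\tfrac13)\cup(\tfrac23,1)\quad(i<n),\qquad \min\{y_0,1-y_0\}\ge3^{-n}/4.\tag{10}$$
Every $\beta_i$ is therefore 0 or 1. The integer $|\sum_ic_i\beta_i-K|$ is less than 1, so it is zero and the SUBSET SUM instance is solvable.

Hence, if the instance has no solution, then $F(x)\ge\|x\|_1$ everywhere. By Corollary 3(a), no design other than $\rho^\circ$ is stationary. Since (2) has an optimal solution, that solution is $\rho^\circ$.

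Suppose instead that there is a solution $\beta\in\{0,1\}^n$. Start with $y_n=\frac12$, and put $y_{i-1}=y_i/3$ if $\beta_i=0$ and $y_{i-1}=1-y_i/3$ if $\beta_i=1$. This gives a ray on which $F=-r$. By Theorem 2(a), $\tilde F\le-r/2$ on that ray. So there is a descent direction at $\rho^\circ$, which is not a local optimum.

It remains to exclude interior stationary points $x\ne0$. Corollary 3 excludes those with $|F(x)|\ge r/2$. On the open set where $|F|<r/2$, (10) holds after scaling, the first operand in (9) is zero, and the second exceeds $r/2$.

An $\eta r$-admissible selection at such a point therefore chooses correctly in $|x_1|$ and $|x_2|$, in every $y_i$, in $|8y_n-4r|$, and in the maximum in (9). Thus $F_S$ is the linear function that agrees with $F$ near $x$. Its coefficients are integers. They are not both zero, since the slope of $F$ with respect to $y_0$, for fixed $r$, is $\pm8\cdot3^n$. By Theorem 2(b), every element of $\partial\tilde F(x)$ is within $\eta$ of this non-zero integer vector. So $x$ is not stationary.

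Finally, the boundary of $P$ is at distance $\frac12$ from $\rho^\circ$. A design at distance less than $\frac14$ from a local optimum reveals which case holds.

(b) Apply Theorem 4 to an instance of the problem of Fearnley et al., with a tolerance $\varepsilon_1$. If $\rho$ is $\varepsilon$-stationary for the resulting network, then the distance from $-\nabla f(\rho)$ to $N_P(\rho)$ is $O(\varepsilon_1+B\varepsilon+\varepsilon/\delta)$. Take $\varepsilon_1$ and $\varepsilon$ to be small constant multiples of $\varepsilon_0$ and $\varepsilon_0\min\{\delta,1/B\}$, respectively. Both have polynomial length.

(c) Fix the second design variable at zero, so that constants are available. Use (9) with $r=1$, and with $y_0$ an affine function of $x_1$ that ranges over $[0,1]$ as $\rho_1$ does. Take $\eta=\frac18$, so that $|\tilde F-F|\le\frac14$. By the analysis in (a), the optimal value is below $\Upsilon_0$ exactly when the SUBSET SUM instance is solvable.

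For the last assertion use $F=|8y_n-4|-1$. It equals $-1$ at $2^n$ points, one for each string $\beta$. Between any two of them it reaches 1, because $\beta$ is constant on every interval on which $F<1$. Thus $\tilde F$ has at least $2^n$ local minima. □

For $p=1$, two is the least number of design links for which locating a local optimum is hard. Equilibria can then be computed exactly by convex quadratic programming. With one design link, we can maintain a point that is no worse than its neighbours on successively halved grids. This brackets a local optimum to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ equilibrium computations.

### 6.2 Many design links and a constant gap

**Theorem 6** (hardness with a constant gap). *There is a constant $\varepsilon_p>0$ such that, for instances satisfying Assumption 1 with $d$ part of the input, it is NP-hard to distinguish the following two cases:*

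- *$\rho^\circ$ is the only stationary design, and hence the unique global optimum;*
- *$\Upsilon$ decreases strictly along a path in $P$ from $\rho^\circ$ to a design of value at most $(1-\varepsilon_p)\Upsilon(\rho^\circ)$.*

*This holds with all $a_l$, $b_l$, $\chi_i$ from a fixed finite set, and with an integer demand of size $O(d)$.*

**Proof.** We use two known facts. First, there are rationals $0<c_1<c_2\le1$ for which the following is NP-hard: given a graph $(V,\mathcal E)$ with all degrees between one and three, distinguish a maximum cut of size at most $c_1|\mathcal E|$ from one of size at least $c_2|\mathcal E|$ (Berman and Karpinski, 1999). Second, one can construct in polynomial time a multigraph $(V,\mathcal E')$ of bounded degree in which at least $|U|$ edges leave every set $U$ with $|U|\le|V|/2$ (see Hoory et al., 2006).

Let $d=|V|$ and $c=(c_2-c_1)/2$. Define
$$G(x):=\sum_{ij\in\mathcal E}\Big[\frac{c_1+c_2}2\big(|x_i|+|x_j|\big)-|x_i-x_j|\Big],\qquad F(x):=G(x)+7\sum_{ij\in\mathcal E'}\big||x_i|-|x_j|\big|.$$
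With the sums formed in the output gate, $F$ has a circuit with $N=O(d)$, bounded $L$ and $W$, and weights from a fixed finite set. Apply Theorem 2 with $\eta=c/4$.

If all entries of $\bar x$ have the same absolute value $m$, and their signs define a cut of size $s$, then
$$F(\bar x)=G(\bar x)=m\big[(c_1+c_2)|\mathcal E|-2s\big].\tag{11}$$

Suppose that the maximum cut is at most $c_1|\mathcal E|$. Given $x$, let $m$ be a median of the numbers $|x_i|$. Let $\bar x_i=\pm m$, with the sign of $x_i$, choosing either sign if $x_i=0$. Integrating the expansion inequality over the level sets of $|x_i|$ gives
$$\sum_{ij\in\mathcal E'}\big||x_i|-|x_j|\big|\ge\sum_i\big||x_i|-m\big|=\|x-\bar x\|_1.$$
By (11) and $|\mathcal E|\ge d/2$, we have $G(\bar x)\ge c\|\bar x\|_1$. The function $G-c\|\cdot\|_1$ has Lipschitz constant at most 7 in the norm $\|\cdot\|_1$. Therefore $F(x)\ge c\|x\|_1$, and Corollary 3(a) gives the first case.

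Suppose instead that there is a cut of size at least $c_2|\mathcal E|$. Choose $\bar x\in Q$ accordingly, with $m=\min\{\kappa-2^{-p},1-\kappa\}$. By (11), $F(\bar x)\le-c\|\bar x\|_1$. By Corollary 3(b), $\tilde F$ decreases strictly along the segment from $0$ to $\bar x$. By Theorem 2(a), the total decrease in $\Upsilon$ is at least $\frac34cm\delta d$. By Theorem 2(c), this is at least a fixed fraction of $\Upsilon(\rho^\circ)=\Upsilon_0$. □

## 7 Networks in which non-differentiability is harmless

A network is *series-parallel* if it is built from single links by series and parallel compositions. We associate with it a family of subnetworks, defined recursively. A single link is retained. In a series composition we choose a subnetwork of each part. In a parallel composition we choose a subnetwork of one part or of both. The subnetwork $H(\rho)$ of links used at equilibrium belongs to this family.

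**Theorem 7** (a characterization of series-parallel networks). *Let Assumption 1 hold. If $\mathcal G$ is series-parallel, then $\Upsilon=\min_H\Upsilon_H$ for continuously differentiable functions $\Upsilon_H$ indexed by the above family, and $H(\rho)$ attains the minimum at $\rho$. Moreover:*

(a) *$\Upsilon$ is differentiable at every local optimum in the interior of $P$.*

(b) *If some feasible direction at a design has a negative directional derivative, then so does one of the at most $2d$ feasible signed coordinate directions.*

(c) *Gradient projection with the Armijo rule, using the vector $\nabla\Upsilon_{H(\rho)}(\rho)$ at each iterate $\rho$, has only stationary accumulation points.*

*If $\mathcal G$ is not series-parallel, then (a) fails for some data with one design link.*

The vector in (c) is obtained by deleting the unused links and applying the Implicit Function Theorem, in the spirit of Tobin and Friesz (1988). It equals $\nabla\Upsilon(\rho)$ whenever that gradient exists.

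**Proof.** Extend each link cost to negative flows by replacing $v^p$ with $v|v|^{p-1}$. For a subnetwork $H$, let $\hat\pi_H(y,\rho)$ be the cost of carrying $y\in\mathbb R$ units with no sign restrictions. Costs add in series. In parallel, $y$ is split so that the two costs are equal.

We claim that $\hat\pi_H$ is continuously differentiable, that it is an increasing bijection of $\mathbb R$ in $y$, and that its whole gradient vanishes wherever $\partial\hat\pi_H/\partial y=0$. This is true for a link, and it is preserved in series.

In a parallel composition, the split $(y_1,y_2)$ is unique and continuous, and the resulting cost is again an increasing bijection. Let $r_1,r_2\ge0$ be the slopes of the two parts at the split. If $r_1+r_2>0$, the Implicit Function Theorem gives
$$\frac{\partial\hat\pi}{\partial y}=\frac{r_1r_2}{r_1+r_2},\qquad\nabla_\rho\hat\pi=\frac{r_2\nabla_\rho\hat\pi_1+r_1\nabla_\rho\hat\pi_2}{r_1+r_2}.\tag{12}$$
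If the first expression is zero, so is the second, by induction.

If $r_1=r_2=0$, both parts have zero gradient. Now $\hat\pi(y+y',\rho')$ lies between $\hat\pi_1(y_1+y',\rho')$ and $\hat\pi_2(y_2,\rho')$. So $\hat\pi$ is differentiable at $(y,\rho)$, with zero gradient. By (12), its gradient is also continuous there. This proves the claim.

Let $\pi_{\mathcal G}(y)$ be the true OD cost for demand $y\ge0$, at a fixed $\rho$. It is non-decreasing in $y$ (Hall, 1978). We show by induction that $\pi_{\mathcal G}(y)\le\hat\pi_H(y)$ for $y>0$. Only a parallel composition needs an argument.

Let $(y_1,y_2)$ be the true split, and $(\hat y_1,\hat y_2)$ the split in $H$, with zero flow in an omitted part. Both sum to $y$, and the true split is non-negative. Hence some $i$ has $\hat y_i>0$ and $\hat y_i\ge y_i$. For this $i$,
$$\pi_{\mathcal G}(y)\le\pi_{\mathcal G_i}(y_i)\le\pi_{\mathcal G_i}(\hat y_i)\le\hat\pi_{H_i}(\hat y_i)=\hat\pi_H(y).$$
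For $y=D$ and $H=H(\rho)$, the true flow satisfies the equations defining $\hat\pi_H$, so equality holds. We may therefore take $\Upsilon_H(\rho):=D\hat\pi_H(D,\rho)+\chi^{\rm T}\rho$.

(a) At an interior local optimum, every $\Upsilon_H$ that attains the minimum also has a local minimum. All these functions have zero gradient there, so $\Upsilon$ is differentiable.

(b) The directional derivative is the least of the products $\nabla\Upsilon_H(\rho)^{\rm T}\rho'$ over those $H$ that attain the minimum. A feasible direction is a non-negative combination of feasible signed coordinate directions. If its product with some such gradient is negative, the same holds for one of these coordinate directions.

(c) Write $\xi$ for the vector used at $\rho$, and $\rho(s)$ for the projection of $\rho-s\xi$ onto $P$. For a fixed $c\in(0,1)$, the rule accepts the largest $s\in\{1,\frac12,\frac14,\dots\}$ with
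$$\Upsilon(\rho)-\Upsilon(\rho(s))\ge c\,\xi^{\rm T}(\rho-\rho(s)).$$
A step that passes this test for $\Upsilon_{H(\rho)}$ passes it for $\Upsilon$, so the rule is well defined.

Let a subsequence of the iterates converge to $\bar\rho$, with $H(\rho)=H$ constant along it. Suppose that $\bar\rho$ is not stationary for $\Upsilon_H$. Then some step $\bar s$ passes the test for $\Upsilon_H$ strictly at $\bar\rho$, with a positive right-hand side. By continuity it passes at all late iterates of the subsequence. The right-hand side is non-decreasing in $s$, so $\Upsilon$ falls by at least a fixed positive amount infinitely often. This is impossible.

Hence $\bar\rho$ is stationary for $\Upsilon_H$. Since $\Upsilon\le\Upsilon_H$, with equality at $\bar\rho$, we have $\nabla\Upsilon_H(\bar\rho)\in\partial\Upsilon(\bar\rho)$. Thus $\bar\rho$ is stationary for $\Upsilon$.

For the converse, an acyclic network with one source and one sink that is not series-parallel contains a subdivision of the Braess network (Duffin, 1965; Valdes et al., 1982). Join it to the origin and destination by paths; by acyclicity they meet it only at its ends. Give all remaining links such large free-flow times that they are unused. Divide each cost of Section 3 equally along the corresponding path, and make one link on the path of link 1 the design link. This gives a function $\lambda(\rho)$ of the required kind, and the joining paths add only a constant to $\Upsilon$. Section 3 completes the proof. □

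## 8 A comparison with earlier work

**Network design.** Gairing et al. (2017) prove that continuous network design with many OD pairs is APX-hard. Bhaskar et al. (2014) prove hardness of approximation for one OD pair under a budget constraint. Both concern global optima with a growing number of design links. Theorems 5 and 6 concern local solutions, and Theorem 5 needs at most two design links.

Klimm and Warode (2022) show that an equilibrium can have exponentially many breakpoints as the demand varies. Cominetti et al. (2023) compare the one-sided derivatives at such breakpoints. The inequality $\Upsilon\le\Upsilon_H$ in Theorem 7 extends to signed flows the absence of Braess' paradox in series-parallel networks (Milchtaich, 2006).

**Bilevel programming.** For general bilevel linear programs, it is NP-hard to check local optimality (Vicente et al., 1994) and to find a local optimum (Prokopyev and Ralphs, 2024). With one upper-level variable, Sugishita and Carvalho (2025) prove global hardness and give a polynomial algorithm for a local optimum. Those reductions may choose the lower-level constraints freely. Here the lower level is a single-commodity flow with separable costs, and the objective is prescribed by (2).

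**Borrowed techniques.** Scellier and Mishra (2023) approximate the *values* of neural networks by circuits of resistors, diodes, sources and amplifiers. Pairs of nodes with opposite potentials, diodes as clipping elements, and conductances that decrease from level to level all occur in their construction.

Fearnley et al. (2024) simulate circuits by non-convex quadratic programs. Our admissible selections correspond to their generalized circuit gradients, and the circuit in Theorem 4 is a variant of their "mesa" interpolation. Ahmadi and Zhang (2022) use homogeneity to prove that locating local minima is hard. The folding maps are familiar from Telgarsky (2016).

What Theorem 2 adds is a realization within the traffic model, with capacities as inputs and total travel time as output. It controls derivatives as well as values, with errors proportional to the distance from $\rho^\circ$. For circuits of bounded depth, degree and weights, its constants are independent of the size of the network. Theorem 5(a) depends on the proportional errors, and Theorem 6 also on the independence of size.

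## Final comments

Josefsson and Patriksson expected non-differentiable optima to matter in network design. For one OD pair in an acyclic network, Theorem 7 shows that interior ones can occur exactly when the Braess network is present. Theorem 5 shows that exact sensitivities and exact equilibria do not remove the difficulty. Unless P = NP, no polynomial-time method always approaches a local optimum. Unless every problem in CLS can be solved in polynomial time, none always meets an $\varepsilon$-stationarity criterion with a running time polynomial in the input length and $\log(1/\varepsilon)$.

The results have limits. The networks are artificial and are in general not planar. The factor $\delta$ in Theorems 4 and 5 is exponentially small, so these theorems do not exclude good approximations of the optimal *value* when the number of design links is fixed. In Theorem 5(b) we prove hardness only, and not membership in CLS. We have not characterized the networks with several OD pairs for which the conclusions of Theorem 7 hold.
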